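# How Many Convex Approximations Does a Cardinality Constraint Need? Sharp Exponents for the DC Approach

Claude

*Autonomous unpublished manuscript*

We study the piecewise linear DC approximation of a convex quadratic program with $n$ variables, linear constraints and cardinality bound $K\ge3$. Successive convex approximation methods for this problem move along line segments in its feasible set. We determine how many segments can be needed to reach a KKT point from a given feasible point, when the segments may exceed the bound $K$ by $r$. For fixed $K$ and $0\le r\le K-3$, the worst case is $\Theta(n^{K-2-r})$. The lower bound holds on instances with identity Hessian, $O(n)$ linear constraints, polynomial encoding length and exactly one KKT point. It is independent of the DC decomposition, the subgradients and the inequalities added to the subproblems. The upper bound is attained by an algorithm when $r=0$ and is an existence statement when $r>0$. For fixed $K$, we also show that the two methods of Zheng, Sun, Li and Sun make $\Theta(n^{K-1})$ improving iterations in the worst case. Thus, among inner approximation methods, their basic method can be improved by a factor of order $n$ and no more.

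*Key words:* Cardinality constraint; DC approximation; successive convex approximation; iteration lower bound; circuit codes

---

## 1. Introduction

Sparsity requirements in portfolio selection and regression lead to the problem

$$(P)\qquad \min\{q(x):=x^TQx+c^Tx \mid \|x\|_0\le K,\ x\in X\},$$

where $Q$ is positive semidefinite, $K$ is a positive integer and $X\subset\Re^n$ is a polytope. The problem is NP-hard (Bienstock (1996)). Zheng et al. (2012) replace it by

$$(P_t)\qquad \min\{q(x)\mid x\in F_t(K)\},\qquad F_t(K)=\{x\in X\mid \phi(x,t)\le K\},$$

where $t>0$ and $\phi(x,t)=\sum_i\min\{1,|x_i|/t\}$ is a difference of convex (DC) functions. Their successive convex approximation (SCA) method repeatedly minimizes $q$ over a convex subset of $F_t(K)$ containing the current point. They prove that its cluster points are KKT points, and they propose a refined method with additional inequalities. They do not bound the number of iterations.

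This method belongs to the family of inner approximation methods (see Marks and Wright (1978); Hong et al. (2011)). Shen et al. (2012) used a closely related subproblem for the same constraint. Boob et al. (2020) bounded the number of iterations needed to reach an approximate KKT point, for sparsity constraints with a smooth concave part and bounded multipliers. Tight rates for the unconstrained DC algorithm under smoothness assumptions appear in Abbaszadehpeivasti et al. (2024) and Gratton and Toint (2026). These results concern particular algorithms, and they leave open what a better choice of convex subsets could achieve.

In this paper we answer that question for fixed $K$. Call $x^0,\dots,x^N$ an *$r$-path of length $N$* if every segment $[x^k,x^{k+1}]$ lies in $F_t(K+r)$. Every inner approximation method generates a $0$-path. Positive values of $r$ allow temporary use of $r$ additional nonzeros. For fixed $K\ge 3$ and $0\le r\le K-3$, we obtain the following worst-case orders over all instances and feasible starting points.

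| Quantity | Order |
|---|---|
| Improving iterations of either method of Zheng et al. (2012) | $\Theta(n^{K-1})$ |
| Iterations of the best inner approximation method to reach a KKT point | $\Theta(n^{K-2})$ |
| Length of a shortest $r$-path to a KKT point of $(P_t)$ | $\Theta(n^{K-2-r})$ |

The main result is the lower bound in the last row. It uses no complexity assumption, and it holds although $(P_t)$ has a single KKT point, which also solves $(P)$. It remains effective when $K$ grows: for $K\le n^{1/7}$, paths of polynomial length can be guaranteed only if the working cardinality $K+r$ is at least $2K-O(1)$.

The closest earlier result that we know is combinatorial. Criado and Santos (2017) showed that the largest diameter of a strongly connected pure simplicial complex with $n$ vertices and $d$-element facets is $\Theta(n^{d-1})$ for fixed $d$. They use an algebraic sequence of supports, and the matching upper bound counts shared subsets. We use both ideas. Paths whose distant parts stay far apart are known as circuit codes (Singleton (1966)), and ours is built from the Vandermonde vectors of Reed and Solomon (1960). Bounding a class of algorithms by counting segments is familiar from interior point methods (Allamigeon et al. (2018)).

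A long sequence of supports does not by itself give a hard instance of $(P_t)$. It must be realized with only $O(n)$ linear constraints, the additional vertices must create no shortcuts, and no KKT point may occur along the way. We obtain the first two properties from a polyhedral second-moment formulation, in the spirit of Lovász and Schrijver (1991), combined with the disjunctive formulation of Balas (1998). The third comes from placing entering and leaving coordinates just above and just below $t$.

Section 2 proves the upper bounds for paths, and Section 3 proves the matching lower bound. Section 4 treats the two methods of Zheng et al. (2012). Section 5 discusses the limits of the results.

## 2. Short Paths in the DC Approximation

As in Zheng et al. (2012), a point $x\in F_t(K)$ is a *KKT point* of $(P_t)$ if there are $\mu\ge0$ and $\zeta\in\partial\phi(x,t)$ such that

$$(\nabla q(x)+\mu\zeta)^T(v-x)\ge0\quad\forall v\in X,\qquad \mu(\phi(x,t)-K)=0. \tag{1}$$

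Here $\partial$ is Clarke's generalized gradient. Thus $t\zeta_i$ lies in $[-1,1]$, $\{1\}$, $[0,1]$ or $\{0\}$ according as $x_i=0$, $0<x_i<t$, $x_i=t$ or $x_i>t$, and symmetrically for $x_i<0$.

Define

$$J(x)=\{i\mid |x_i|>t\},\qquad X(J)=\Big\{x\in X\ \Big|\ \sum_{i\notin J}|x_i|\le t(K-|J|)\Big\},\qquad V(j)=\sum_{i=0}^j\binom ni .$$

For every index set $J$ we have

$$\phi(x,t)\le |J|+\frac1t\sum_{i\notin J}|x_i|, \tag{2}$$

with equality when $J=J(x)$. Hence $x\in X(J(x))\subseteq F_t(K)$ whenever $x\in F_t(K)$.

**Lemma 1** *Let $x,x'\in F_t(K)$, $J=J(x)$ and $J'=J(x')$. If $|J\setminus J'|\le r$ and $|J'\setminus J|\le r$, then $[x,x']\subseteq F_t(K+r)$.*

*Proof.* Apply (2) with $J\cup J'$. For $\lambda\in[0,1]$,
$$\phi(\lambda x+(1-\lambda)x',t)\le|J\cup J'|+\lambda(K-|J|)+(1-\lambda)(K-|J'|)\le K+r.\qquad\square$$

In particular, a feasible method that exchanges at most $r$ large coordinates per step generates an $r$-path. The next algorithm uses the subproblem of Shen et al. (2012).

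**Algorithm A**

*Step 0.* Take $x^0\in F_t(K)$ and put $k=0$.

*Step 1.* If $x^k$ minimizes $q$ over $X(J(x^k))$, stop.

*Step 2.* Let $x^{k+1}$ minimize $q$ over $X(J(x^k))$. Increase $k$ by one and return to Step 1.

**Theorem 1** *Let $K\ge3$ and $x^0\in F_t(K)$.*

(i) *Algorithm A stops at a KKT point $x^N$ with $N\le3V(K-2)+2$.*

(ii) *For each integer $0\le r\le K-2$, some subsequence of its iterates is an $r$-path from $x^0$ to $x^N$ of length at most $4V(K-2-r)+2$.*

*Proof.* (i) Write $J_k=J(x^k)$. The values $q(x^{k+1})=\min_{X(J_k)}q$ strictly decrease. So the algorithm stops, and $J_0,\dots,J_{N-1}$ are distinct. The last subproblem has polyhedral constraints and therefore has multipliers. At $x^N$, the right-hand side of (2) with $J=J_N$ equals $\phi(x^N,t)$, and its subdifferential is contained in $\partial\phi(x^N,t)$. This gives (1).

If $|J_k|\ge K-1$, then $\sum_{i\notin J_k}|x_i^{k+1}|\le t$, so $J_{k+1}\subseteq J_k$. The inclusion is strict when $k+1<N$. Since $|J_k|\le K$, any three consecutive sets among $J_0,\dots,J_{N-1}$ include one of size at most $K-2$. There are $V(K-2)$ such sets.

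(ii) Put $s=K-2-r$. Label each $k<N$ with $|J_k|\le K-2$ by the set of the $\min\{s,|J_k|\}$ smallest elements of $J_k$. There are at most $V(s)$ labels, and Lemma 1 applies to any two iterates with the same label.

Start at index $0$. From an unlabelled index, advance by one. From a labelled index, jump to the last index with that label and then advance by one. Each label is used at most once, and at most two consecutive indices below $N$ are unlabelled. The length is therefore at most $2V(s)+2(V(s)+1)$. $\square$

## 3. A Lower Bound for Successive Convex Approximation Methods

In this section we show that the exponents in Theorem 1 are best possible.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $K\ge3$ and $0\le r\le K-3$ be integers, let $m\ge4$ be even, let $n\ge CK^6m$, and let $t>0$ be rational. Then there is an instance of $(P)$ with $n$ variables, $Q=I$, $O(n)$ linear constraints, and encoding length polynomial in $n$ and the encoding length of $t$. It has two feasible points $x^0,x^*$ such that:*

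(i) *$x^*$ solves both $(P)$ and $(P_t)$, and it is the only KKT point of $(P_t)$;*

(ii) *every $r$-path from $x^0$ to a point $x$ with $q(x)-q(x^*)\le\frac12\big(q(x^0)-q(x^*)\big)$ has length at least $m^{K-2-r}/10$.*

When $n\ge 4CK^6$ we may take $m\ge n/(2CK^6)$. This gives the lower bounds on paths stated in the introduction.

It suffices to prove the theorem for one value of $t$ of polynomial encoding length. Indeed, replacing $t$, $X$ and $q$ by $\lambda t$, $\lambda X$ and $\lambda^2q(\cdot/\lambda)$ preserves all the assertions. It also suffices to use $O(K^6m)$ variables, since further variables can be fixed at zero. Throughout this section,

$$d=K-2,\qquad s=d-r,\qquad L=d(m^s-1),\qquad T=2L+1,\qquad H=4d^2m .$$

### 3.1 A Sequence of Well-Separated Supports

Choose a prime $p$ with $d\le p\le2d$. For $j=1,\dots,d$, let $g_j\in\{0,\dots,p-1\}^s$ be the vector $(1,j,\dots,j^{s-1})$ reduced modulo $p$. Any $s$ of these vectors have a nonzero determinant modulo $p$, so they form a basis of $\Re^s$.

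For $0\le k<m^s$, let $u(k)$ be the vector of base-$m$ digits of $k$, so that $k=\sum_{h=1}^s m^{h-1}u_h(k)$. For any integer $k\ge0$, let $\nu(k)$ be the largest $h\le s$ such that $m^h$ divides $k$. Define the *tag*

$$\sigma(k)=(k\bmod2,\ \nu(k),\ \nu(k+1)).$$

There are at most $2(2s+1)$ tags. For $k\le m^s-2$, the increment $u(k+1)-u(k)$ depends only on $\nu(k+1)$. It is therefore determined by $\sigma(k)$, and also by $\sigma(k+1)$.

A *symbol* is a triple $(j,\sigma,\alpha)$ consisting of a *position* $j\in\{1,\dots,d\}$, a tag $\sigma$ and an integer $\alpha$ with $|\alpha|\le2H$. Let $\Omega$ be the set of symbols, so $|\Omega|=O(d^4m)$. Put

$$\omega_j(k)=(j,\ \sigma(k),\ g_j^Tu(k)).$$

We pass from the symbols of $k$ to those of $k+1$ one position at a time. For $0\le k\le m^s-2$ and $0\le l\le d$, let

$$R_{dk+l}=\{\omega_j(k+1)\mid j\le l\}\cup\{\omega_j(k)\mid j>l\}.$$

For $1\le i\le L$, the set $S_i=R_{i-1}\cup R_i$ has $d+1$ elements. Write $S_i\setminus R_{i-1}=\{\omega_i^+\}$ and $S_i\setminus R_i=\{\omega_i^-\}$. These two symbols have the same position and different tags. If $i=dk+l$ with $1\le l\le d$, we call $k$ the *round* of $i$.

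**Lemma 2** (i) *The sets $R_0,\dots,R_L$ are distinct, and the only ones contained in $S_i$ are $R_{i-1}$ and $R_i$.*

(ii) *If $S_i$ and $S_{i'}$ have common symbols in $s$ different positions, then the rounds of $i$ and $i'$ differ by at most one.*

*Proof.* Equal tags $\sigma(k+1)=\sigma(k'+1)$ imply equal increments. Hence

$$\omega_j(k)=\omega_j(k')\ \text{ or }\ \omega_j(k+1)=\omega_j(k'+1)\quad\Longrightarrow\quad g_j^Tu(k)=g_j^Tu(k'). \tag{3}$$

(i) Suppose $R_{dk+l}=R_{dk'+l'}$ with $0\le l,l'<d$. The parity in position $d$ gives $k\equiv k'\pmod 2$, and the other parities then give $l=l'$. Now (3) applies in all $d\ge s$ positions, so $k=k'$. The second assertion follows because $S_i$ has only two subsets with exactly one symbol in each position.

(ii) Write $i=dk+l$ and $i'=dk'+l'$, where we may assume $1\le l\le l'\le d$. If $k$ and $k'$ have the same parity, every common symbol is of a form listed in (3). Thus $k=k'$.

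Otherwise each common symbol is either $\omega_j(k)=\omega_j(k'+1)$ with $l\le j\le l'$, or $\omega_j(k+1)=\omega_j(k')$ with $l'\le j\le l$. If $l<l'$, only the first form occurs, and $s$ such equalities give $k=k'+1$. If $l=l'$, only one position is available. Then $s=1$, and a single equality gives $|k-k'|=1$. $\square$

### 3.2 A Polytope with Few Constraints

Partition $\{0,\dots,m^s-2\}$ into *classes* according to the pair $(\sigma(k),\sigma(k+1))$. At most one of $k,k+1,k+2$ is divisible by $m$, so there are at most $2(3s+1)$ classes.

Each class $U$ has the form $\{k\mid u(k)\in U_1\times\dots\times U_s\}$. Indeed, parity is a condition on the lowest digit. Prescribing the value $h$ for one of $\nu(k),\nu(k+1),\nu(k+2)$ fixes the lowest $h$ digits and, if $h<s$, excludes one value of the next digit. The number $m^s-1$ is excluded automatically, because it alone has $\nu(k+1)=s$.

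Let $W$ consist of the unit vectors $e_1,\dots,e_s$, the vectors $g_j$, and all vectors $g_j\pm g_{j'}$. Then $|W|=O(d^2)$, and $|w^Tu(k)|\le H$ for $w\in W$. For a class $U$, let $Z_U$ be the set of families $z=(z^w)_{w\in W}$ of probability vectors on $\{-H,\dots,H\}$ such that each $z^{e_h}$ is supported on $U_h$ and

$$\sum_\alpha\alpha z^w_\alpha=w^T\bar u,\qquad \sum_\alpha\alpha^2z^w_\alpha=w^TMw\qquad(w\in W) \tag{4}$$

for some vector $\bar u$ and some symmetric matrix $M$. Eliminating $\bar u$ and $M$ leaves at most $2|W|$ homogeneous linear equations of polynomial encoding length. Thus $Z_U$ is a polytope with $O(d^4m)$ variables and constraints. For $k\in U$, let $z(k)$ be its vertex in which each $z^w$ is the point mass at $w^Tu(k)$.

The polytope may have other vertices, but the next lemma shows that they are fractional in many positions.

**Lemma 3** *If $z\in Z_U$ and $z^{g_j}$ is a point mass for $s$ values of $j$, then $z=z(k)$ for some $k\in U$.*

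*Proof.* Put $\Sigma=M-\bar u\bar u^T$. By (4), $w^T\Sigma w$ is the variance of $z^w$, so it is nonnegative for $w\in W$. For $j,j'$ among the given values, $g_j^T\Sigma g_j=g_{j'}^T\Sigma g_{j'}=0$. Taking $w=g_j\pm g_{j'}$ gives $g_j^T\Sigma g_{j'}=0$. These $g_j$ form a basis, so $\Sigma=0$. Every $z^w$ is therefore the point mass at $w^T\bar u$. Taking $w=e_h$ shows that $\bar u_h\in U_h$. $\square$

By Cramer's rule, there is a rational $\gamma\in(0,1]$ of polynomial encoding length such that every positive entry of every vertex of every $Z_U$ is at least $\gamma$. Set

$$\eta=\frac{\gamma}{16T},\qquad t=\frac{\gamma\eta}{8KT}. \tag{5}$$

Fix a class $U$ with tags $(\sigma,\sigma')$ and increment $\Delta$. For $z\in Z_U$, define probability vectors on $\Omega$ by

$$A_j=\sum_\alpha z^{g_j}_\alpha e_{(j,\sigma,\alpha)},\qquad A'_j=\sum_\alpha z^{g_j}_\alpha e_{(j,\sigma',\alpha+g_j^T\Delta)} .$$

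Put $\kappa=\sum_hm^{h-1}\bar u_h$, which is a linear function of $z$. Since $\bar u$ lies in the convex hull of $U_1\times\dots\times U_s$, we have $0\le\kappa\le m^s-2$.

For each class $U$ and each $l\in\{1,\dots,d\}$, we form two *pieces* with the following data:

$$\begin{array}{llll}
(U,l,+):& y=\sum_{j<l}A'_j+\sum_{j\ge l}A_j,&\hat y=A'_l,&\tau=2(d\kappa+l)-1,\\[3pt]
(U,l,-):& y=\sum_{j\le l}A'_j+\sum_{j>l}A_j,&\hat y=A_l,&\tau=2(d\kappa+l).
\end{array}$$

The vector $y$ uses one tag in each position, and the supports of $y$ and $\hat y$ are disjoint.

Our instance has one variable for each symbol and a separate *block* of variables for each piece. The piece $(U,l,\pm)$ consists of the points, one for each $z\in Z_U$, with

$$\Omega\text{-part}\quad y+(1\pm\eta)t\,\hat y,\qquad\text{own block}\quad\frac{(1-\eta)t}{|W|}\,z,\qquad\text{all other blocks zero}.$$

For $z=z(k)$ and $i=dk+l$, the two pieces give points $a_i$ and $b_i$ with

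$$\begin{array}{ll}
(a_i)_\Omega=\mathbf 1_{R_{i-1}}+(1+\eta)t\,e_{\omega_i^+},&\quad\tau(a_i)=2i-1,\\[3pt]
(b_i)_\Omega=\mathbf 1_{R_i}+(1-\eta)t\,e_{\omega_i^-},&\quad\tau(b_i)=2i.
\end{array}$$

We add two one-point pieces, $x^0$ and $x^*$. Each has its own block, consisting of a single variable with value $(1-\eta)t$. The point $x^0$ has the same $y$, $\hat y$ and $\Omega$-part as $a_1$, and $\tau(x^0)=1$. The point $x^*$ has those of $b_L$, and $\tau(x^*)=T$. Both have exactly $d+2=K$ nonzero entries.

Let $X$ be the convex hull of all pieces. It is described by three groups of linear constraints:

- each block lies in the cone generated by its $Z_U$, or in $\Re_+$ for a one-point piece;
- the entries of all blocks together sum to $(1-\eta)t$;
- the $\Omega$-part is the linear function of the blocks specified above.

There are $O(d^2)$ pieces, so this takes $O(d^6m)$ variables and constraints. On each piece, $\tau$ is an affine function of a block whose sum is a positive constant. Hence $\tau$ extends to a linear function, and $1\le\tau\le T$ on $X$. The objective is

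$$q(x)=\|x\|_2^2-\Lambda\tau(x),\qquad\Lambda=8K^2/\eta .$$

All data have polynomial encoding length. Points of $X$ are nonnegative and have $\ell_1$-norm at most $d+2t\le K$. Thus

$$0\le 2x^Tv/\Lambda\le\eta/4\qquad(x,v\in X). \tag{6}$$

The blocks contribute exactly $1-\eta$ to $\phi$. So, for $x\in X$ and $r'\ge 0$,

$$x\in F_t(K+r')\iff f(x):=\sum_{\omega\in\Omega}\min\{1,x_\omega/t\}\le d+1+r'+\eta. \tag{7}$$

The *generators* of $X$ are $x^0$, $x^*$ and the points that come from vertices of the polytopes $Z_U$. Every point of $X$ is a convex combination of generators. We call $a_i,b_i,x^0,x^*$ *regular*. Each regular generator has $\Omega$-support $S_i$ for a unique $i$, and we assign it the round of $i$.

If $|\operatorname{supp}y(v)|\le d+r$, then at least $d-r=s$ positions of $y(v)$ carry a point mass. By Lemma 3,

$$\text{every generator }v\text{ with }|\operatorname{supp}y(v)|\le d+r\text{ is regular.} \tag{8}$$

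### 3.3 Progress Along One Segment

Put $\bar J(x)=\{\omega\in\Omega\mid x_\omega\ge t\}$. Block variables are smaller than $t$, so $J(x)\subseteq\bar J(x)\subseteq\Omega$.

**Lemma 4** *Let $r'\in\{0,r\}$, $x\in F_t(K+r')$ and $J(x)\subseteq I\subseteq\bar J(x)$. Then $|I|\le d+1+r'$. Moreover, in every representation of $x$ as a convex combination of generators:*

(i) *the generators with $\operatorname{supp}y(v)\not\subseteq I$ have total weight at most $\eta/(4T)$;*

(ii) *if $|I|=d+1+r'$, the generators with $\operatorname{supp}v_\Omega\not\subseteq I$ have total weight at most $1/(8T)$.*

*Proof.* We have $f(x)=|I|+\frac1t\sum_{\omega\in\Omega\setminus I}x_\omega$, so (7) bounds $|I|$. It also shows that the mass of $x$ on $\Omega\setminus I$ is at most $2Kt$. Each generator in (i) has mass at least $\gamma$ there, and $2Kt/\gamma=\eta/(4T)$.

In (ii), the mass of $x$ on $\Omega\setminus I$ is at most $\eta t$. Each generator in question has mass at least $\gamma t/2$ there, and $2\eta/\gamma=1/(8T)$. $\square$

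**Lemma 5** *If $x,x'\in X$ and $(x+x')/2\in F_t(K+r)$, then $|\tau(x)-\tau(x')|\le5d$.*

*Proof.* Represent $x$ and $x'$ by generators, and average the two representations to represent the midpoint. Let $I=\bar J((x+x')/2)$.

If $|I|\le d+r$, call a generator *good* when $\operatorname{supp}y(v)\subseteq I$. Good generators are regular by (8). The $y$-supports of any two share at least $2d-(d+r)=s$ symbols, all in different positions.

If $|I|=d+r+1$, call a generator good when $\operatorname{supp}v_\Omega\subseteq I$. Since $\hat y\ne0$, we then have $|\operatorname{supp}y(v)|\le d+r$, so good generators are again regular. Any two share at least $2(d+1)-(d+r+1)=s+1$ symbols, and these occupy at least $s$ positions.

In both cases, Lemma 2(ii) puts all good generators in two consecutive rounds. Their values of $\tau$ therefore lie in an interval of length $4d$. By Lemma 4, the other generators have weight at most $1/(8T)$ in the midpoint, hence at most $1/(4T)$ in each of $x$ and $x'$. So $\tau(x)$ and $\tau(x')$ are within $1/4$ of that interval. $\square$

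### 3.4 Uniqueness of the KKT Point

**Lemma 6** *The point $x^*$ minimizes $q$ over $X$ and is the only KKT point of $(P_t)$.*

*Proof.* For $x\in X$, define the linear function
$$\tilde\tau(v)=-\nabla q(x)^Tv/\Lambda=\tau(v)-2x^Tv/\Lambda .$$
By (6), $\tau-\eta/4\le\tilde\tau\le\tau$ on $X$. Every generator other than $x^*$ has $\tau\le T-1$, so $x^*$ is the unique maximizer of $\tilde\tau$ on $X$. Taking $x=x^*$ shows that $x^*$ minimizes $q$ on $X$ and satisfies (1) with $\mu=0$.

Now let $x$ be any KKT point. Fix a representation $x=\sum_v\lambda_vv$ by generators, and write $J=J(x)$ and $I=\bar J(x)$.

We first rewrite (1). Where $x_i=0$ we may increase $\zeta_i$ to $1/t$, because $X\subseteq\Re^n_+$. All block variables then have $\zeta_i=1/t$, and they drop out of (1) because their sum is constant. For $\omega\in\Omega$, put $\theta_\omega=t\zeta_\omega\in[0,1]$. Then $\theta_\omega=0$ on $J$ and $\theta_\omega=1$ outside $I$. Define

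$$\pi(v)=\sum_{\omega\in\Omega}\big(1-\theta_\omega+\theta_\omega v_\omega/t\big),\qquad B=d+1+\eta .$$

Every term of $\pi$ is nonnegative on $X$, and $\pi(x)=f(x)$. After dividing $\mu$ by $\Lambda$, condition (1) gives

$$\tilde\tau(v)-\tilde\tau(x)\le\mu(\pi(v)-B)\qquad\forall v\in X, \tag{9}$$

with equality at $v=x$. Both sides are affine, so equality also holds at every generator with $\lambda_v>0$.

Next we determine $J$ and $I$, using Lemma 4 with $r'=0$. If $|I|\le d$, some generator has its $y$-support in $I$, and (8) gives $I=R_i$ for some $i$. If $|I|=d+1$, some generator has its whole $\Omega$-support in $I$, and (8) gives $I=S_i$ for some $i$.

In either case, every generator with $\operatorname{supp}y(v)\subseteq I$ has $|\operatorname{supp}y(v)|=d$, because $y(v)$ uses one tag in each position. These generators are therefore regular, and they have at most two different $y$-supports. By Lemma 4(i), one of these supports carries weight at least $1/3>t$, so it is contained in $J$. This leaves two cases:

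(A) $J=R_i$ and $I\in\{R_i,S_{i+1}\}$, where $0\le i\le L$ and $I=R_L$ if $i=L$;

(B) $R_i\subseteq J$ and $I=S_i$, where $1\le i\le L$.

If $i=L$, then $\pi(x^*)\le d+1\le B$ in both cases. By (9), $\tilde\tau(x)\ge\tilde\tau(x^*)$, so $x=x^*$. It remains to exclude $i<L$.

*Case (A).* Put $\theta=\theta_{\omega_{i+1}^+}$. Then $\pi(a_{i+1})=d+1+\theta\eta\le B$, and (9) gives
$$\tau(x)\ge2i+1-\eta/4 .$$
The generators with $y$-support in $J=R_i$ are $a_{i+1}$, together with $b_i$ if $i\ge1$ or $x^0$ if $i=0$. Let $\lambda$ be the weight of $a_{i+1}$, including that of $x^0$ when $i=0$. Lemma 4(i), applied to the set $J$, gives
$$\tau(x)\le2i+\lambda+\eta/4 .$$
Hence $\lambda\ge1-\eta/2$, and $x_{\omega_{i+1}^+}\ge(1-\eta/2)(1+\eta)t>t$. This contradicts $J=R_i$.

*Case (B).* Put $\theta=\theta_{\omega_i^-}$. Lemma 2(i) implies $\omega_i^-\notin S_{i+1}$. Therefore
$$\pi(b_i)=d+1-\theta\eta,\qquad\pi(a_{i+1})=B+1-\theta .$$
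The generators with $\Omega$-support in $S_i$ are $a_i$ and $b_i$, together with $x^0$ if $i=1$. By Lemma 4(ii), $\tau(x)\le2i+1/8$. Thus $\tilde\tau(a_{i+1})-\tilde\tau(x)\ge1/2$, and (9) gives $\mu\ge1/2$.

Let $v$ be a generator with $\lambda_v>0$. Equality in (9) gives $\pi(v)\le B+2T$. If $\operatorname{supp}y(v)\not\subseteq I$, then $\pi(v)\ge\gamma/t=8KT/\eta>B+2T$, which is impossible. So $\operatorname{supp}y(v)$ is $R_{i-1}$ or $R_i$.

Suppose it is $R_{i-1}$. Then $\tau(v)\le2i-1$ and $v_{\omega_i^-}=1$. It follows that
$$\tilde\tau(v)<\tilde\tau(b_i),\qquad\pi(v)\ge d+1-\theta+\theta/t\ge\pi(b_i).$$
These inequalities and equality in (9) at $v$ contradict (9) at $b_i$.

Hence only $b_i$ and $a_{i+1}$ can have positive weight. But then $x_{\omega_i^-}\le(1-\eta)t$, which contradicts $\omega_i^-\in I$. $\square$

*Proof of Theorem 2.* The size bounds were checked in Section 3.2. Part (i) follows from Lemma 6 and $\|x^*\|_0=K$.

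For (ii), suppose $q(x)\le\frac12(q(x^0)+q(x^*))$. Then
$$\tau(x)\ge-\frac{q(x)}{\Lambda}\ge\frac{1+T}2-\frac{K^2}\Lambda\ge L .$$
So $\tau(x)-\tau(x^0)\ge L-1\ge d(m^s-2)$. By Lemma 5, the path has length at least $(m^s-2)/5\ge m^s/10$. $\square$

## 4. The Basic and Refined SCA Methods

We now turn to Algorithms 1 and 2 of Zheng et al. (2012). At an iterate $\bar x$, put $\epsilon_i=\operatorname{sign}(\bar x_i)$. Their subgradient rule replaces $\min\{1,|x_i|/t\}$ by the convex majorant

$$\psi_i(x_i)=\begin{cases}|x_i|/t,&|\bar x_i|<t,\\ \frac12+(|x_i|-\frac12\epsilon_ix_i)/t,&|\bar x_i|=t,\\ 1+(|x_i|-\epsilon_ix_i)/t,&|\bar x_i|>t.\end{cases}$$

The *basic method* minimizes $q$ over $X$ subject to $\sum_i\psi_i(x_i)\le K$. The *refined method* also imposes $\psi_i(x_i)\le1$ for all $i$. We count the *improving iterations*, namely those before the first iterate that solves its own subproblem.

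For the basic method, that iterate is a KKT point (Zheng et al. (2012), Lemma 2). Convergence to a KKT point is also asserted there for the refined method, but it can fail.

**Example 1** Let $X=[-1,1]^3$, $K=2$, $0<t<1$ and $q(x)=\|x\|_2^2-2x_1$. From the origin, the refined method moves to $te_1$ and stops, because its additional inequalities force $x_1\le t$. At this point no constraint of $(P_t)$ is active, and $\nabla q\ne0$.

**Theorem 3** *Let $K\ge3$ and $t>0$.*

(i) *From any point of $F_t(K)$, either method makes at most $(K+2)\big(4^{K-1}V(K-1)+1\big)$ improving iterations.*

(ii) *There is an absolute constant $C$ such that, for even $m\ge4$ and $n\ge CK^6m$, both methods make at least $m^{K-1}$ improving iterations from some point of $F_t(K)$ on an instance with $n$ variables, a linear objective and $O(n)$ linear constraints.*

*Proof.* (i) The subproblems of the improving iterations have distinct optimal values, so they are distinct. Call an iterate *full* if it has $K$ coordinates of absolute value at least $t$. Iterates that are not full define at most $4^{K-1}V(K-1)$ subproblems.

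Suppose that $\bar x$ and its successor $x$ are both full. Then $K=\phi(x,t)\le\sum_i\psi_i(x_i)\le K$, so every majorant is tight at $x$. This forces $\epsilon_ix_i\ge t$ where $|\bar x_i|>t$, and $\epsilon_ix_i=t$ where $|\bar x_i|=t$. The subproblem can therefore change only through an increase in the number of coordinates with absolute value exactly $t$. Hence at most $K+1$ consecutive improving iterations start at full iterates, and the bound follows.

(ii) By scaling, we may choose $t$. Take the construction of Sections 3.1 and 3.2 with $d=s=K-1$, and keep only the pieces $(U,l,-)$. Give their points the $\Omega$-part $t(y+(1-\eta)\hat y)$ and the block $\eta tz/(2|W|)$. Let $X'$ be the convex hull of these pieces and the origin, which makes $(P)$ feasible. It is described as before, except that the blocks now sum to at most $\eta t/2$.

Let $\tau'$ be the linear function of the blocks that equals $\tau/2+2K/\eta$ on the pieces, and put $q=-\tau'$. Let $b'_i$ be the point that replaces $b_i$. Every nonzero generator has $\ell_1$-norm $(K-\eta/2)t$, so all points of $X'$ are feasible for $(P_t)$. Also $X'\subseteq[0,t]^n$, so the additional inequalities of the refined method are redundant.

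We claim that, for $i<L$, the subproblem at $b'_i$ has the unique solution $b'_{i+1}$. The coordinates of $b'_i$ that equal $t$ are exactly those in $R_i$. The constraint of the subproblem is therefore $G(v)\le0$, where

$$G(v)=\frac2\eta\Big(\frac{\|v\|_1}t+\frac{D(v)}2-K\Big),\qquad D(v)=\sum_{\omega\in R_i}\Big(1-\frac{v_\omega}t\Big).$$

The function $G$ is affine on $X'$. It equals $D/\eta-1$ at nonzero generators, and $G(0)\ge-2K/\eta$. In particular, $G(b'_i)=-1$ and $G(b'_{i+1})=0$.

Every other $b'_j$ has $D\ge1$ by Lemma 2(i). For any remaining nonzero generator, Lemma 3 gives a position $j$ where $z^{g_j}$ is not a point mass. All entries of the generator in that position are at most $(1-\gamma)t$, so $D\ge\gamma$. In both cases $G\ge\gamma/\eta-1>L$.

Consequently, the affine function $\tau'-2K/\eta-G$ equals $i+1$ at $b'_i$ and $b'_{i+1}$, and it is nonpositive at all other generators, including the origin. A point of $X'$ with $G\le0$ thus has $\tau'\le i+1+2K/\eta$. Equality requires the point to lie in $[b'_i,b'_{i+1}]$ and to have $G=0$, so it must be $b'_{i+1}$. This proves the claim.

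Started at $b'_1$, both methods therefore make at least $L-1=d(m^d-1)-1\ge m^{K-1}$ improving iterations. $\square$

## 5. Concluding Remarks

For fixed $K\ge3$, the basic SCA method has worst-case iteration count $\Theta(n^{K-1})$. Algorithm A lowers the exponent to $K-2$, and no inner approximation method lowers it further. Each additional unit of working cardinality shortens the worst-case shortest path by exactly one factor of $n$, until its length becomes bounded at $2K-2$. Since $F_{t'}(K+r)\subseteq F_t(K+r)$ for $t'\le t$, the lower bound also covers methods that decrease the threshold during the run.

Theorem 2 concerns paths from a prescribed starting point, and it does not say that its instances are hard for all algorithms. They are solved by dropping the cardinality constraint, so the cost comes entirely from staying nearly feasible. The construction also uses general linear constraints and a threshold that is very small relative to the diameter of $X$.

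Three questions remain open here. The first is whether the same exponents hold for least squares without linear constraints. The second is whether the base $n/K^6$ can be improved to $n/K$. The third is whether, for $r>0$, an algorithm can reach a KKT point with $O(n^{K-2-r})$ convex subproblems over subsets of $F_t(K+r)$; Theorem 1 obtains the short path only by shortening a longer one.
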